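# Lipschitz Interpolation without Hyperparameters: Fitting the Noise Exactly at the Oracle Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz interpolation copes with bounded noise by not interpolating, and it needs a Lipschitz constant or a noise bound to decide how much to leave unfitted. We ask what happens if it is given neither and is run with the least concave modulus of continuity of the raw observations. The resulting predictor has no hyperparameter, fits every observation, and minimises all Hölder seminorms among interpolants. We show that it nevertheless obeys the optimal error bound of an oracle that knows the true modulus and noise bound. This holds on any bounded separable metric space, with leading constant one and a dimension-free remainder. For $\alpha$-Hölder targets in dimension $d$ and noise with boundary exponent $\eta$, the pointwise $p$-th moment risk is $O(n^{-p\alpha/(d+\eta\alpha)})$ if and only if $p\le\eta+d/\alpha$. For $\eta<2$ this is the minimax rate. We then prove an online oracle inequality, which gives the same rate for the time-averaged prediction error of controlled autoregressive systems without any excitation condition.

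## 1. Introduction

Lipschitz interpolation, also called non-linear set membership prediction or kinky inference, predicts with the midpoint of two envelopes of the data (Sukharev, 1978; Milanese and Novara, 2004; Beliakov, 2006). It is valued in control for its simplicity and its optimal worst-case error bound. Huang, Roberts and Calliess (2023) studied it under bounded stochastic noise that has mass of order at least $t^\eta$ within $t$ of either end of its support. For $\alpha$-Hölder targets they obtained the uniform rate $(\log n/n)^{\alpha/(d+\eta\alpha)}$, which beats local averaging when $\eta<2$.

Their result requires the Hölder exponent and a valid Hölder constant. The LACKI rule of Calliess et al. (2020) uses the least constant compatible with the data, but then needs a noise allowance $\lambda$. With $\lambda=0$ it interpolates the noise and predicts poorly. Other remedies tune the constant on held-out data (Calliess, 2017) or average the observations locally before forming the envelopes (Hong et al., 2026). All of them treat the fitting of noise as something to be prevented.

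We ask whether the fault of LACKI with $\lambda=0$ is instead that it is not lazy enough. It chooses the least *linear* function that dominates all observed increments. Suppose we choose the least *concave* one, and still make no allowance for noise. Does the resulting interpolant learn the target?

Existing results on exact interpolation give little reason to expect so. In fixed dimension, minimum-norm interpolation is inconsistent for the Laplace kernel (Rakhlin and Zhai, 2019) and in the Sobolev spaces $W^{k,q}$ with $d/q<k<3d/(2q)$ (Karhadkar et al., 2026). The Hilbert kernel estimate of Devroye et al. (1998) is consistent without tuning. Optimal rates, however, have been obtained with purpose-built singular kernels and a bandwidth, which is either set from the known smoothness (Belkin et al., 2019) or selected by sample splitting (Chhor et al., 2022).

The answer is nevertheless positive. Our contributions are as follows.

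- **(Main Result)** Under independent sampling on any bounded separable metric space, the interpolant satisfies the worst-case error bound of the set membership oracle, with constant one and a remainder of order at most $n^{-1/(\eta+1)}$ (Theorem 5). If the inputs are polynomially separated, the remainder is $(\log n/n^2)^{1/(2\eta+1)}$. This is negligible against the non-parametric rate in every dimension $d\ge1$ (Corollary 6).
- At each fixed point, its $p$-th moment risk is $O(n^{-p\alpha/(d+\eta\alpha)}+n^{-1})$, and the second term is always present (Theorem 7). For $\eta<2$ it is therefore minimax rate-optimal exactly when $p\le\eta+d/\alpha$. With uniform noise, this covers the mean squared error for all $d\ge1$ and $\alpha\in(0,1]$ at once.
- A similar oracle inequality holds when the inputs are chosen by arbitrary feedback (Theorem 8). It gives time-averaged rates for controlled systems without the regular sampling assumption of Huang et al. (2023) (Corollary 9 and Section 6).

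We note that the ingredients of the predictor are classical. Extension with a concave modulus goes back to McShane (1934) and Whitney (1934), and the modulus of continuity of a finite data set is studied as a measure of regularity by Dölz and Multerer (2025). To our knowledge, the statistical behaviour of their combination on noisy data has not been examined.

## 2. Least-Modulus Interpolation: Set-up & Assumptions

Let $(\mathcal X,\mathfrak d)$ be a separable metric space of diameter $D\in(0,\infty)$, with closed balls $B_r(x)$. A *modulus* is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. Throughout, the target $f$ belongs to
$$
Lip(\omega):=\{g:\mathcal X\to\mathbb R\ :\ |g(x)-g(x')|\le\omega(\mathfrak d(x,x'))\text{ for all }x,x'\}
$$
for an unknown modulus $\omega$. Every bounded uniformly continuous function has such a modulus. For $\omega(r)=Lr^\alpha$, with $L>0$ and $\alpha\in(0,1]$, we write $H(\alpha,L)$ for this class.

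We observe $y_i=f(s_i)+e_i$ at inputs $s_i\in\mathcal X$. The two noise assumptions are those of Huang et al. (2023).

**Assumption 1 (Bounded noise).** The $e_i$ are i.i.d. with values in $[-\bar e,\bar e]$ for an unknown $\bar e>0$, and for all $t>0$,
$$
\pi(t):=\min\{\mathbb P(e_1\ge\bar e-t),\ \mathbb P(e_1\le-\bar e+t)\}>0 .
$$

**Assumption 2 (Boundary behaviour).** There are $\gamma,\eta>0$ such that $\pi(t)\ge\gamma t^\eta$ for $0<t\le\bar e$.

Assumption 1 is in force everywhere except in Section 5. We set $K:=2\bar e+\omega(D)$, which bounds every $|y_i-y_j|$.

**Definition 1 (Least-modulus interpolation).** Let $\omega_n$ be the least non-negative, non-decreasing, concave function on $[0,\infty)$ such that
$$
|y_i-y_j|\le\omega_n(\mathfrak d(s_i,s_j))\qquad\text{for all }i,j\le n .
$$
The predictor is $\hat f_n:=\frac12(\mathfrak u_n+\mathfrak l_n)$, where
$$
\mathfrak u_n(x):=\min_{i\le n}\{y_i+\omega_n(\mathfrak d(x,s_i))\},\qquad
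\mathfrak l_n(x):=\max_{i\le n}\{y_i-\omega_n(\mathfrak d(x,s_i))\}.
$$

The graph of $\omega_n$ is the rising part of the upper convex hull of the planar points $(\mathfrak d(s_i,s_j),|y_i-y_j|)$, continued horizontally. It is piecewise linear and can be computed in $O(n^2\log n)$ operations. We write $\omega_S$ for the same function computed from an index set $S$, with $\omega_\emptyset=0$.

Equivalently, $\omega_n(r)$ is the minimum of $\lambda+Lr$ over all $\lambda,L\ge0$ such that $|y_i-y_j|\le\lambda+L\,\mathfrak d(s_i,s_j)$ for all $i,j$. LACKI selects one such pair for a given $\lambda$, whereas Definition 1 intersects the bands of all of them.

**Lemma 2.** We have $\omega_n\le\min\{K,\,2\bar e+\omega\}$ and $\min_iy_i\le\mathfrak l_n\le\mathfrak u_n\le\max_iy_i$. In particular, $|\hat f_n-f|\le K$. If the inputs are distinct, then $\hat f_n(s_i)=y_i$ for all $i\le n$, and $\hat f_n\in Lip(\varphi)$ for every modulus $\varphi$ such that $Lip(\varphi)$ contains an interpolant of the data.

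*Proof.* The function $2\bar e+\omega$ and the constant $\max_iy_i-\min_iy_i$ both compete in Definition 1, so they dominate $\omega_n$. Choosing the smallest observation in $\mathfrak u_n$ and the largest in $\mathfrak l_n$ gives the outer bounds. Since $\omega_n$ is non-decreasing and subadditive, the triangle inequality gives $\mathfrak l_n\le\mathfrak u_n$.

For distinct inputs, $\omega_n(0)=0$, so $y_i\le\mathfrak l_n(s_i)\le\mathfrak u_n(s_i)\le y_i$. Subadditivity also gives $\mathfrak u_n,\mathfrak l_n\in Lip(\omega_n)$, and $\omega_n\le\varphi$ by minimality. ∎

Our benchmark is the guarantee available when $\omega$ and $\bar e$ are known.

**Definition 3 (Oracle error bound).** Let $W_n:=\frac12(\overline f_n-\underline f_n)$, where
$$
\overline f_n(x):=\min_{i\le n}\{y_i+\bar e+\omega(\mathfrak d(x,s_i))\},\qquad
\underline f_n(x):=\max_{i\le n}\{y_i-\bar e-\omega(\mathfrak d(x,s_i))\}.
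$$

These are the largest and smallest functions in $Lip(\omega)$ that pass within $\bar e$ of every observation. Hence $\underline f_n\le f\le\overline f_n$, and $W_n(x)$ is the smallest error at $x$ that can be guaranteed from the data, $\omega$ and $\bar e$. Classical Lipschitz interpolation attains this guarantee (Milanese and Novara, 2004). We may take $\omega$ to be the least modulus of $f$.

Given $t>0$, call observation $i$ *high* if $e_i\ge\bar e-t$ and *low* if $e_i\le-\bar e+t$. Using a low observation in $\overline f_n$ and a high one in $\underline f_n$ shows that
$$
\omega(\rho)\le t\ \text{ and }\ B_\rho(x)\text{ contains a high and a low observation}\quad\Longrightarrow\quad W_n(x)\le3t. \tag{1}
$$

The next lemma says that wherever the interpolant violates the oracle bound, a new observation has a fair chance of moving the empirical modulus.

**Lemma 4.** Fix the first $n$ observations and the input $s_{n+1}=x$, and let $e_{n+1}$ be independent of them. If $|\hat f_n(x)-f(x)|>W_n(x)+t$, then with probability at least $\pi(t)$,
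$$
y_{n+1}\notin[\mathfrak l_n(s_{n+1})-t,\ \mathfrak u_n(s_{n+1})+t]. \tag{2}
$$
Moreover, (2) implies that $\omega_{n+1}(r)>\omega_n(r)+t$ at $r=\mathfrak d(s_{n+1},s_i)$ for some $i\le n$.

*Proof.* By Lemma 2, $\mathfrak u_n\le\overline f_n+\bar e$ and $\mathfrak l_n\ge\underline f_n-\bar e$. Suppose that at $x$ we also had $\mathfrak u_n\ge f+\bar e-2t$ and $\mathfrak l_n\le f-\bar e+2t$. Then, at $x$,
$$
-\tfrac12(f-\underline f_n)-t\ \le\ \hat f_n-f\ \le\ \tfrac12(\overline f_n-f)+t,
$$
contrary to the hypothesis. So either $\mathfrak u_n(x)<f(x)+\bar e-2t$, and a high observation gives (2), or $\mathfrak l_n(x)>f(x)-\bar e+2t$, and a low one does.

Finally, (2) means that $|y_{n+1}-y_i|>\omega_n(\mathfrak d(s_{n+1},s_i))+t$ for some $i\le n$. ∎

## 3. Oracle Inequality and Convergence Rates

**Assumption 3 (Independent sampling).** The inputs are i.i.d. with a Borel law $\mu$ and are independent of the noise.

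Let $\Delta_n$ be the smallest non-zero distance among $s_1,\dots,s_n$, with $\Delta_n=D$ if there is none. Put $\Lambda_n:=1+\log(D/\Delta_n)$.

**Theorem 5.** Under Assumptions 1 and 3, let $s:=s_{n+1}$. For every $n\ge1$ and $0<t\le K$,
$$
\mathbb P\Big(|\hat f_n(s)-f(s)|>W_n(s)+t\Big)\le\frac{1}{(n+1)\pi(t)}\,
\min\Big\{\frac{2K}{t},\ 22\sqrt{\frac{K\,\mathbb E\Lambda_{n+1}}{t}}\Big\}.
$$

The proof uses the leave-one-out principle familiar from random convex hulls and sample compression (Efron, 1965; Littlestone and Warmuth, 1986). The predictor depends on every observation, but only its modulus needs to be compressed.

*Proof.* For $j\le n+1$, let $E_j$ be the event that deleting observation $j$ lowers $\omega_{n+1}$ by more than $t$ at some point. By exchangeability, these events have the same probability.

Lemma 11 in Appendix B provides an index set $S$ with $\omega_S\ge\omega_{n+1}-t$ and
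$$
|S|\le\min\{2K/t,\ 22\sqrt{K\Lambda_{n+1}/t}\}.
$$
If $j\notin S$, the modulus computed without $j$ dominates $\omega_S$, so $E_j$ does not occur. Therefore $\sum_j\mathbf 1_{E_j}\le|S|$. Since (2) implies $E_{n+1}$,
$$
\mathbb P\big(y_{n+1}\notin[\mathfrak l_n(s)-t,\ \mathfrak u_n(s)+t]\big)\le\frac{\mathbb E|S|}{n+1}. \tag{3}
$$
By Lemma 4, the left side is at least $\pi(t)$ times the probability in the theorem. Jensen's inequality completes the proof. ∎

**Corollary 6.** Under Assumptions 1 and 3, $\mathbb E\int|\hat f_n-f|^p\,d\mu\to0$ for every $p\in(0,\infty)$. If Assumption 2 also holds, then
$$
|\hat f_n(s)-f(s)|\le W_n(s)+O_{\mathbb P}(t_n),\qquad t_n=n^{-1/(\eta+1)}.
$$
If in addition $\mathbb E\Lambda_n=O(\log n)$, one may take $t_n=(\log n/n^2)^{1/(2\eta+1)}$.

*Proof.* Fix $t>0$ and $\rho>0$ with $\omega(\rho)\le t$. The probability that $B_\rho(x)$ lacks a high or a low observation is at most
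$$
2\exp\{-n\pi(t)\mu(B_\rho(x))\}. \tag{4}
$$
By separability, $\mu(B_\rho(x))>0$ for $\mu$-almost every $x$. So (1) gives $W_n(s)\to0$ in probability. Theorem 5 and the bound $|\hat f_n-f|\le K$ give the first claim. For the others, apply Theorem 5 with $t$ a large multiple of $t_n$. ∎

To obtain rates at a prescribed point, we need the sampling law to be comparable in different places.

**Assumption 4 (Regularity of the sampling law).** There are $d,c_1,c_2>0$ such that $c_1r^d\le\mu(B_r(x))\le c_2r^d$ for all $x\in\mathcal X$ and $0<r\le D$.

This holds for a density bounded above and away from zero on a convex body in $\mathbb R^d$. It implies $\mathbb P(\Delta_n<\delta)\le c_2n^2\delta^d$, and hence $\mathbb E\Lambda_n=O(\log n)$. Define
$$
p_*:=\eta+\frac d\alpha,\qquad a_n:=n^{-1/p_*}=n^{-\frac{\alpha}{d+\eta\alpha}} .
$$
For $f\in H(\alpha,L)$, (1) and (4) give $W_n(s)=O_{\mathbb P}(a_n)$. The last remainder in Corollary 6 is $o(a_n)$ whenever $d/\alpha>1/2$, and so for every $d\ge1$.

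**Theorem 7.** Suppose that Assumptions 1–4 hold, and let $p>0$. There are $C,c,n_0>0$, depending only on $p,\alpha,L,D$ and the constants in the assumptions, with the following properties for every $x\in\mathcal X$.

**(a)** For all $f\in H(\alpha,L)$ and $n\ge1$,
$$
\mathbb E|\hat f_n(x)-f(x)|^p\le C\,(a_n^p+n^{-1}).
$$

**(b)** For all $f\in H(\alpha,L)$ and $n\ge n_0$, we have $\mathbb E|\hat f_n(x)-f(x)|^p\ge c/n$.

**(c)** Let $\eta<2$, and let the noise density be proportional to $(\bar e^2-v^2)^{\eta-1}$ on $(-\bar e,\bar e)$. For $n\ge n_0$, every estimator $T_n$ satisfies $\sup_{f\in H(\alpha,L)}\mathbb E|T_n-f(x)|^p\ge c\,a_n^p$.

In particular, the risk of $\hat f_n(x)$ is $O(a_n^p)$ if and only if $p\le p_*$. In the setting of (c), its maximal risk has exact order $a_n^p+n^{-1}$.

*Proof.* The proof is given in Appendix A. Part (c) is a standard two-point bound, included for completeness. ∎

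Table 1 compares Theorem 7 with the closest results.

| Method | Noise | Prior knowledge or tuning | Exact fit | Error rate |
|---|---|---|---|---|
| Huang et al. (2023) | two-sided, bounded | $\alpha,L$ | no | $(\log n/n)^{\alpha/(d+\eta\alpha)}$, uniform |
| Müller and Wefelmeyer (2010) | two-sided, $\eta=1$ | bandwidth | no | exponent $\alpha/(1+\alpha)$ for $d=1$ |
| Jirak et al. (2014) | one-sided | Lepski's method | no | $(\log n/n)^{\alpha/(1+\eta\alpha)}$, pointwise, $d=1$ |
| Belkin et al. (2019) | centred | bandwidth | yes | $n^{-\alpha/(d+2\alpha)}$, pointwise |
| Chhor et al. (2022) | centred | sample splitting | yes | $n^{-\alpha/(d+2\alpha)}$, in $L_2$ |
| Theorem 7 | two-sided, bounded | none | yes | $n^{-\alpha/(d+\eta\alpha)}$, pointwise, $p\le p_*$ |

*Table 1: Rates over Hölder classes. The third, fourth and fifth results also cover smoothness above one, which we do not.*

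For $\eta<2$, our rate is polynomially faster than those proved for the earlier interpolants, which use weaker noise assumptions. It also has no logarithmic factor. Such a factor is unavoidable for pointwise adaptation under Gaussian noise (Lepski, 1990) and under one-sided noise (Jirak et al., 2014). Those lower bounds do not apply here, because our noise has two edges at a constant distance from each other.

Informally, the mechanism is a separation of scales. The closest pairs of inputs lie at distance about $n^{-2/d}$, far below the distance $n^{-1/d}$ from a typical query to the sample. These pairs drive $\omega_n$ up to nearly $2\bar e$ almost at once, and that constant cancels between $\mathfrak u_n$ and $\mathfrak l_n$. What remains of the noise is a set of spikes with total mass of order $1/n$. Close pairs play a related role in variance estimation under random design (Shen et al., 2020).

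## 4. Online Learning: Inputs Chosen by Feedback

We now replace independent sampling by the following condition.

**Assumption 5 (Predictable inputs).** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that $s_k$ is $\mathcal F_{k-1}$-measurable, while $e_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.

Write $\varepsilon_k:=|\hat f_k(s_{k+1})-f(s_{k+1})|$ for the one-step prediction error.

**Theorem 8.** Under Assumptions 1 and 5, for every $n\ge1$ and $0<t\le K$,
$$
\mathbb E\,\#\{k\le n:\ \varepsilon_k>W_k(s_{k+1})+t\}\le\frac{37}{\pi(t)}\Big(\frac Kt\Big)^{3/2}\Big(\mathbb E\Lambda_{n+1}+\log\frac Kt\Big).
$$

*Proof.* Let $I_k$ be the indicator of the event being counted, which is $\mathcal F_k$-measurable. Let $J_k$ indicate that $\omega_{k+1}(r)>\omega_k(r)+t$ at $r=\mathfrak d(s_{k+1},s_i)$ for some $i\le k$. Lemma 4 gives $\mathbb E[J_k\mid\mathcal F_k]\ge\pi(t)I_k$.

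The functions $\omega_k$ are non-decreasing in $k$ and take values in $[0,K]$. All the distances concerned lie in $\{0\}\cup[\Delta_{n+1},D]$. Lemma 12 therefore gives, on every sample path,
$$
\sum_{k\le n}J_k\le37(K/t)^{3/2}\big(\Lambda_{n+1}+\log(K/t)\big).
$$
Taking expectations proves the theorem. ∎

Some dependence on the separation of the inputs is necessary, since a continuous interpolant reproduces the noise when it is queried close enough to an old input. The nearest neighbour rule faces a similar obstruction (Dasgupta and So, 2024). In Theorem 8 the dependence is only logarithmic.

**Corollary 9.** Suppose that Assumptions 1, 2 and 5 hold, that $f\in H(\alpha,L)$, and that $\mathbb E\Lambda_n=O(\log n)$. Suppose that for $0<\rho\le D$, the space $\mathcal X$ can be partitioned into $O(\rho^{-d})$ Borel sets of diameter at most $\rho$. If $d/\alpha>3/2$, then for every $0<p<p_*$,
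$$
\frac1n\sum_{k=1}^n\mathbb E\,\varepsilon_k^p=O(a_n^p).
$$

*Proof.* For $t\le\min\{\bar e,LD^\alpha\}$, take such a partition with $L\rho^\alpha=t$. Consider the visits to a given cell while it contains no high observation. Each is high with conditional probability at least $\pi(t)$, and at most one of them is high. Their expected number is therefore at most $1/\pi(t)$. The same holds for low observations. By (1), the expected number of $k$ with $W_k(s_{k+1})>3t$ is $O(t^{-p_*})$.

Choose $\theta$ with $\max\{p,\eta+3/2\}<\theta<p_*$. Theorem 8 now gives, for $n\ge2$,
$$
M(t):=\mathbb E\,\#\{k\le n:\varepsilon_k>4t\}\le C\big(t^{-p_*}+t^{-\theta}\log n\big).
$$
As $M$ is non-increasing and vanishes beyond $K$, this extends to all $t>0$ after enlarging $C$. Using $M(t)\le n$ for $t\le a_n$, we obtain
$$
\sum_{k\le n}\mathbb E\varepsilon_k^p=4^p\!\int_0^\infty pt^{p-1}M(t)\,dt\le C a_n^p\big(n+a_n^{-p_*}+a_n^{-\theta}\log n\big).
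$$
Finally, $a_n^{-p_*}=n$ and $a_n^{-\theta}\log n=o(n)$. ∎

## 5. Removing the Bounded Noise Assumption

Inequality (3) uses only exchangeability, so consistency can survive when there is no noise bound to be found.

**Proposition 10.** Suppose that Assumption 3 holds and that the $e_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Then $\hat f_n(s_{n+1})-f(s_{n+1})\to0$ in probability.

*Proof.* Put $s=s_{n+1}$ and $b_n=\sigma\sqrt{2\log n}$, and fix $\rho>0$. The fraction of inputs in $B_\rho(s)$ is bounded away from zero in probability. The usual asymptotics of Gaussian extremes therefore give
$$
\max_{i\le n}|e_i|=b_n+o_{\mathbb P}(1),\qquad\min\{e_i:i\le n,\ s_i\in B_\rho(s)\}=-b_n+o_{\mathbb P}(1).
$$
Since $\omega_n\le2\max_{i\le n}|e_i|+\omega$, it follows that $\mathfrak u_n(s)\le f(s)+b_n+2\omega(\rho)+o_{\mathbb P}(1)$.

For the reverse inequality, fix $t>0$. Apply (3) with the first bound of Lemma 11, taking for $K$ the range of $y_1,\dots,y_{n+1}$. This range has mean $O(\sqrt{\log n})$, so
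$$
\mathbb P\big(\mathfrak u_n(s)<f(s)+b_n-2t\big)\ \mathbb P(e_{n+1}\ge b_n-t)=O(\sqrt{\log n}/n).
$$
The second factor is of order $\exp(tb_n/\sigma^2)/(nb_n)$, so the first tends to zero. As $\rho$ and $t$ are arbitrary, $\mathfrak u_n(s)=f(s)+b_n+o_{\mathbb P}(1)$. By symmetry, $\mathfrak l_n(s)=f(s)-b_n+o_{\mathbb P}(1)$. ∎

## 6. Connections to Learning-Based Control

Consider the autoregressive system studied by Huang et al. (2023),
$$
y_k=f(s_k)+e_k,\qquad s_k=(y_{k-d_y},\dots,y_{k-1},u_{k-d_u},\dots,u_k)\in\mathbb R^d,
$$
with $d_y\ge1$, fixed initial conditions and the maximum norm. Let $f\in H(\alpha,L)$ be bounded, and let the controls $u_k$ be chosen from a bounded set by any feedback law. The inputs then remain in a bounded set $\mathcal X$ and satisfy Assumption 5. Since $s_k$ contains both an output and a control, $d\ge2$, and so $d/\alpha>3/2$.

Suppose that the noise satisfies Assumption 2 and gives mass at most $A|I|^\beta$ to every interval $I$, for some $A,\beta>0$. A bounded density suffices for the latter. For $1\le i<k$ we have $\mathfrak d(s_i,s_k)\ge|y_{i-1}-y_{k-1}|$. Conditioning on $\mathcal F_{k-2}$ and summing over pairs gives $\mathbb P(\Delta_n<\delta)\le An^2(2\delta)^\beta$ for $\delta\le D$. Hence $\mathbb E\Lambda_n=O(\log n)$, and Corollary 9 yields
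$$
\frac1n\sum_{k=1}^n\mathbb E\,\big|\hat f_k(s_{k+1})-f(s_{k+1})\big|=O\big(n^{-\frac{\alpha}{d+\eta\alpha}}\big).
$$

The corresponding result of Huang et al. (2023) bounds the error at each step, with an extra logarithm. It assumes known $\alpha$ and $L$, and a trajectory that keeps sampling a whole region with density bounded below. Our bound is on the time average and needs none of these assumptions.

The rate passes to tracking errors. Suppose that the closed loop satisfies $\zeta_{k+1}=\phi(\zeta_k)+w_k+v_k$, where $\phi$ is a contraction with constant $\lambda_\phi<1$, $w_k$ is a disturbance, and $\|v_k\|\le\varepsilon_k$. Let $\zeta_k^\circ$ solve the same recursion from the same initial point with $v_k=0$. Summing
$$
\|\zeta_{k+1}-\zeta^\circ_{k+1}\|\le\lambda_\phi\|\zeta_k-\zeta_k^\circ\|+\varepsilon_k
$$
shows that $n^{-1}\sum_{k\le n}\mathbb E\|\zeta_k-\zeta_k^\circ\|=O(a_n)$.

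## 7. Conclusion

Replacing the least Lipschitz constant of the data by their least concave modulus turns Lipschitz interpolation into an exact interpolant that needs no prior knowledge. At a random query it retains the oracle's error bound up to a lower-order term. At a fixed point it has the oracle's rate for all moments up to $\eta+d/\alpha$, and for no higher ones. Like any exact interpolant it is not uniformly consistent, so it does not replace deterministic safety certificates.

Two questions remain. We do not know whether the powers $1/2$ and $3/2$ of $K/t$ in Theorems 5 and 8 are optimal; in particular, Corollary 9 does not give the rate $a_n$ for Lipschitz functions of a single variable. Also, $\omega_n$ is global, and adapting to smoothness or noise levels that vary in space would require a localised version.

## Appendix A. Proof of Theorem 7

The constants $c,C$ may change from line to line.

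### Part (a)

Let $0<t\le t_0:=\min\{\bar e,LD^\alpha\}$, and define $\rho$ by $\omega(3\rho)=L(3\rho)^\alpha=t$. Call $x$ *screened* if for every $i\le n$ there are $j,k\le n$ such that
$$
j\text{ is high},\qquad e_k\le\max\{e_i,-\bar e+t\},\qquad\mathfrak d(s_j,s_k)\le\mathfrak d(x,s_i), \tag{5}
$$
and if the same holds with all noise variables negated. The pair $(j,k)$ may lie anywhere in $\mathcal X$.

**Step 1: a deterministic bound.** Suppose that $x$ is screened and that $B_\rho(x)$ contains a high observation $j_0$ and a low observation $k_0$. We claim that
$$
-6t\le\mathfrak u_n(x)-f(x)-\bar e\le3t. \tag{6}
$$
The upper bound follows from $\mathfrak u_n(x)\le y_{k_0}+2\bar e+\omega(\rho)$ and $y_{k_0}\le f(x)-\bar e+2t$. For the lower bound, fix $i$ and put $r=\mathfrak d(x,s_i)$.

If $r\le2\rho$, take $j,k$ from (5). Then $e_k\le e_i+t$, so
$$
\omega_n(r)\ge y_j-y_k\ge\bar e-e_i-3t .
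$$
Since $y_i\ge f(x)+e_i-t$, we get $y_i+\omega_n(r)\ge f(x)+\bar e-4t$.

If $r>2\rho$, note that $\omega_n(2\rho)\ge y_{j_0}-y_{k_0}\ge2\bar e-3t$ and $\omega_n(3\rho)\le2\bar e+t$. By concavity,
$$
\omega_n(r+\rho)-\omega_n(r)\le\omega_n(3\rho)-\omega_n(2\rho)\le4t .
$$
As $\mathfrak d(s_i,s_{j_0})\le r+\rho$, it follows that
$$
y_i+\omega_n(r)\ge y_{j_0}-4t\ge f(x)+\bar e-6t .
$$

This proves (6). Negating $f$ and the noise gives $-3t\le\mathfrak l_n(x)-f(x)+\bar e\le6t$. Hence $|\hat f_n(x)-f(x)|\le5t$.

**Step 2: the probability of screening.** Let $n\ge2$, write $\pi=\pi(t)$, and let $F$ be the distribution function of the noise. Condition on $(s_i,e_i)$, noting that $\mathfrak d(x,s_i)>0$ almost surely. The two noise conditions in (5) have probabilities at least $\pi$ and $\max\{F(e_i),\pi\}$. By Lemma 13, applied to the other $n-1$ observations, no pair satisfies (5) with conditional probability at most
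$$
2\exp\big(-cn^2\,\mathfrak d(x,s_i)^d\,\pi\max\{F(e_i),\pi\}\big)+2\exp(-cn\pi).
$$
Assumption 4 gives $\mathbb E\exp(-z\,\mathfrak d(x,s_i)^d)\le c_2/z$ for every $z>0$. Also $\mathbb P(F(e_i)\le v)\le v$, so
$$
\mathbb E\frac1{\max\{F(e_i),\pi\}}\le\int_0^1\frac{dv}{\max\{v,\pi\}}=1+\log\frac1\pi .
$$
We now use the independence of $s_i$ and $e_i$, and sum over $i$ and the two signs:
$$
\mathbb P(x\text{ is not screened})\le\frac{C(1+\log(1/\pi))}{n\pi}+4n\exp(-cn\pi). \tag{7}
$$

**Step 3: integration.** The error is at most $K$, so we may assume that $n\ge2$ and $a_n\le t_0$. For $t\in[a_n,t_0]$ we have $n\pi(t)\ge\gamma n^{d/(d+\eta\alpha)}$, and the last term of (7) is at most $C/n$.

Fix $\theta\in(\eta,p_*)$ with $\theta\ne p$. Step 1, (4) and (7) give
$$
\mathbb P\big(|\hat f_n(x)-f(x)|>5t\big)\le2\exp\big(-c(t/a_n)^{p_*}\big)+\frac{C}{nt^\theta},\qquad a_n\le t\le t_0 .
$$
For $t>t_0$ the probability is at most $C/n$, and for $t>K$ it is zero. Integrating against $pt^{p-1}\,dt$ yields
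$$
\mathbb E|\hat f_n(x)-f(x)|^p\le C\big(a_n^p+n^{-1}+n^{-1}a_n^{p-\theta}\big).
$$
Since $a_n^{-\theta}\le n$, this proves (a).

### Part (b)

Put $\delta=(c_2n^2)^{-1/d}\le D$ and $\tau=\bar e/(8K)<1/2$. Let $G_i$ be the event that $\mathfrak d(x,s_i)\le\tau\delta$, that $|e_i|\ge\bar e/2$, and that all pairs of inputs are more than $\delta$ apart. The events $G_1,\dots,G_n$ are disjoint.

Given $(s_i,e_i)$, the separation condition fails with probability at most $\binom n2c_2\delta^d\le1/2$. Hence
$$
\mathbb P\Big(\bigcup_iG_i\Big)\ge\frac n2\,c_1(\tau\delta)^d\,\pi(\bar e/2)\ge\frac cn .
$$
On $G_i$, the function $r\mapsto Kr/\delta$ competes in Definition 1, so it dominates $\omega_n$. Both $\mathfrak l_n(x)$ and $\mathfrak u_n(x)$ therefore lie within $K\tau=\bar e/8$ of $y_i$. For large $n$ we also have $|f(x)-f(s_i)|\le\bar e/8$. Thus $|\hat f_n(x)-f(x)|\ge\bar e/4$ on $G_i$, which proves (b).

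### Part (c)

Let $g$ be the noise density. For small $b>0$,
$$
\int\big(\sqrt{g(v-b)}-\sqrt{g(v)}\big)^2dv\le Cb^\eta+Cb^2\int_{2b}^{\bar e}z^{\eta-3}dz\le Cb^\eta .
$$
The first term bounds the mass within $2b$ of the endpoints. The second uses $|(\sqrt g)'|\le Cz^{(\eta-3)/2}$ at distance $z$ from the nearer endpoint.

Take $h=a_n^{1/\alpha}$, $f_0=0$ and $f_1=L(h^\alpha-\mathfrak d(x,\cdot)^\alpha)_+$. Both functions belong to $H(\alpha,L)$, and they differ by $La_n$ at $x$. The squared Hellinger distance between the corresponding laws of one observation is at most $Ch^{d+\eta\alpha}=C/n$. The total variation distance between the laws of the two samples is therefore bounded away from one, and Le Cam's two-point argument gives (c). ∎

## Appendix B. Technical Lemmas

The second bound in the next lemma adapts the classical approximation of planar convex sets by polygons with $O(t^{-1/2})$ sides (Dudley, 1974) to many scales at once.

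**Lemma 11.** Suppose that $|y_i-y_j|\le K$ for all $i,j\le n$, and let $t>0$. There is an index set $S$ with $\omega_S\ge\omega_n-t$ and $|S|\le2K/t$. If $t\le K$, there is also one with $|S|\le22\sqrt{K\Lambda_n/t}$.

*Proof.* For each $k=1,\dots,\lfloor K/t\rfloor$, put into $S$ a closest pair among those with $|y_i-y_j|\ge kt$, if there is one. A pair with $kt\le|y_i-y_j|<(k+1)t$ then satisfies $\omega_S(\mathfrak d(s_i,s_j))\ge kt$. So $\omega_S+t$ competes in Definition 1, which proves the first claim.

For the second, let $0=r_0<r_1<\dots<r_m$ be the vertices of $\omega_n$. Each is realised by a pair of observations, and $r_l\in[\Delta_n,D]$ for $l\ge1$. We can write
$$
\omega_n(r)=\omega_n(0)+\sum_{l=1}^mw_l\min\{r/r_l,1\},\qquad w_l>0,\quad\sum_lw_l\le K,
$$
where $w_l/r_l$ is the drop in slope at $r_l$. Put $N=\lceil\sqrt{K\Lambda_n/t}\,\rceil$ and give vertex $l\ge1$ the label
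$$
\Big(\big\lfloor N\log(r_l/\Delta_n)/\Lambda_n\big\rfloor,\ \big\lfloor N(w_1+\dots+w_l)/K\big\rfloor\Big)\in\{0,\dots,N\}^2 .
$$
Both coordinates are non-decreasing in $l$. The labels therefore divide the vertices into at most $2N+1$ consecutive blocks. Retain $r_0$ and the two end vertices of every block, and let $S$ consist of pairs that realise them. Then $|S|\le8N+6\le22\sqrt{K\Lambda_n/t}$.

By concavity, $\omega_S$ dominates the chords of $\omega_n$ between retained vertices. It also equals $\omega_n$ beyond $r_m$. The chords coincide with $\omega_n$ except inside a block $[a,b]$. There, the term $\min\{r/r_l,1\}$ is affine unless $a<r_l<b$, in which case it exceeds its chord by at most $1-a/r_l\le\log(b/a)$. The total error is thus at most
$$
\log(b/a)\sum_{a<r_l<b}w_l\le\frac{\Lambda_n}{N}\cdot\frac KN\le t. \qquad ∎
$$

**Lemma 12.** Let $0<t\le K$, $0<\Delta\le D$ and $\Lambda=1+\log(D/\Delta)$. Let $\varphi_1\le\varphi_2\le\cdots$ be concave non-decreasing functions from $[0,\infty)$ to $[0,K]$. The number of $k$ such that $\varphi_{k+1}(r)\ge\varphi_k(r)+t$ for some $r\in\{0\}\cup[\Delta,D]$ is at most
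$$
37(K/t)^{3/2}\big(\Lambda+\log(K/t)\big).
$$

*Proof.* At most $K/t$ such steps occur at $r=0$. We show that every other step enlarges either the function or its conjugate on a long interval.

Put $\kappa=\sqrt{t/K}\le1$ and $\varphi^\circ(z)=\sup_{v\ge0}\{\varphi(v)-zv\}\in[0,K]$. Define
$$
\Phi(\varphi):=\int_\Delta^{2D}\varphi(v)\frac{dv}v+\int_{\kappa K/(4D)}^{K/\Delta}\varphi^\circ(z)\frac{dz}z .
$$
Both integrands are monotone in $\varphi$, and
$$
0\le\Phi(\varphi)\le K\log\frac{8D^2}{\kappa\Delta^2}\le3K\Big(\Lambda+\log\frac Kt\Big).
$$
It suffices to prove that $\Phi(\psi)-\Phi(\varphi)\ge t\kappa/12$ whenever $\psi\ge\varphi$ and $\psi(r)\ge\varphi(r)+t$ for some $r\in[\Delta,D]$.

Let $z_0\in[0,K/r]$ be the right derivative of $\varphi$ at $r$. Let $T(v)=\varphi(r)+z_0(v-r)$ be the corresponding tangent, so that $T\ge\varphi$. Set $w=\kappa r$.

*Case 1: $(T-\varphi)(r+w)\le t/2$.* The concave function $\psi-T$ is at least $t$ at $r$ and at least $-t/2$ at $r+w$. Hence $\psi-\varphi\ge\psi-T\ge t/4$ on $[r,r+w/2]$. The first integral grows by at least $\frac t4\log(1+\kappa/2)\ge t\kappa/12$.

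*Case 2: $(T-\varphi)(r+w)>t/2$.* Put $\sigma=t/(2w)=\kappa K/(2r)$. Since $\varphi$ is non-decreasing, $z_0>\sigma$. The convex function $T-\varphi$ vanishes at $r$, so it is at least $\sigma(v-r)$ for $v\ge r+w$. For $z\in[z_0-\sigma/2,z_0]$ and all $v\ge0$,
$$
[\varphi(v)-zv]-[\varphi(r)-zr]=(z_0-z)(v-r)-(T-\varphi)(v)\le t/4 .
$$
Indeed, the middle expression is non-positive outside $[r,r+w]$ and at most $\sigma w/2$ inside it. Since $\psi^\circ(z)\ge\varphi(r)+t-zr$, we obtain $\psi^\circ(z)-\varphi^\circ(z)\ge3t/4$.

This interval of values of $z$ lies in $[\kappa K/(4D),K/\Delta]$, and its $dz/z$-measure is at least $\sigma/(2z_0)\ge\kappa/4$. The second integral therefore grows by at least $3t\kappa/16\ge t\kappa/12$. ∎

**Lemma 13.** Suppose that Assumptions 3 and 4 hold. Let $A,A'\subset\mathbb R$ have noise probabilities $q,q'>0$, and let $0<r\le D$. The probability that no $j,k\le n$ satisfy $e_j\in A$, $e_k\in A'$ and $\mathfrak d(s_j,s_k)\le r$ is at most
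$$
2\exp\big(-c\min\{n^2r^dqq',\ nq,\ nq'\}\big),
$$
where $c>0$ depends only on $c_1,c_2,d$.

*Proof.* Put $r'=\min\{r,(n\max\{q,q'\})^{-1/d}\}$. Take a maximal set of points at mutual distances greater than $r'$. The balls of radius $r'$ around them cover $\mathcal X$, so there are at least $1/(c_2r'^d)$ such points. The balls of radius $r'/2$ around them are disjoint, have diameter at most $r$, and have mass at least $c_1(r'/2)^d$.

Extend the sample to an infinite i.i.d. sequence. Let $N,N'$ be Poisson variables of mean $n/4$, independent of each other and of the sequence. The first $N$ observations and the next $N'$ form independent Poisson processes.

Call one of the small balls *successful* if it contains a point of the first process with noise in $A$ and a point of the second with noise in $A'$. The balls are successful independently. Since $nr'^d\max\{q,q'\}\le1$, each is successful with probability at least $c(nr'^dq)(nr'^dq')$. The probability that none is successful is therefore at most $\exp(-cn^2r'^dqq')$.

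If the first $n$ observations contain no suitable pair and $N+N'\le n$, then no ball is successful. The event $N+N'\le n$ is independent of the sample and has probability at least $1/2$, by Markov's inequality. Finally, $n^2r'^dqq'=\min\{n^2r^dqq',nq,nq'\}$. ∎
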